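# The Entropy Cost of Robust Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The less a safe controller randomises, the easier it is to test. A constrained Markov decision process with $m$ constraints is solved by one lottery over $m+1$ deterministic policies, and an $(s,a)$-rectangular robust Markov decision process by a single deterministic policy. This paper determines how much randomness their combination needs. Consider two actions, uncertainty sets of KL radius $\kappa$, and a long effective horizon $H$. In the worst case, the least entropy of an $\epsilon$-optimal policy is
$$\Theta\Big(H\,\min\Big\{1,\ \frac{\kappa\log(m+1)}{\epsilon^2}\Big\}\Big)\ \text{bits},$$
with universal constants. In particular, one constraint and any fixed positive radius can force a lottery to contain exponentially many deterministic policies. The upper bound holds for any number of states and actions, and it comes from a controller that imitates an arbitrary policy while rarely tossing a coin.

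## 1 Introduction

Reinforcement learning usually optimises a single expected cost in a known Markov decision process (MDP). Safety is added through constrained MDPs (CMDPs; Altman, 1999), and protection against model mismatch through robust MDPs (RMDPs; Iyengar, 2005; Nilim and El Ghaoui, 2005). Robust constrained MDPs (RCMDPs) ask for both.

Bossens and Nitanda (2025) optimise RCMDPs by mirror descent on stochastic policies. Determinism enters their work twice. Their analysis of the Bregman term takes the optimal policy to be deterministic, and their robustness tests run a deterministic version of the learned policy. A deterministic optimum can already fail to exist in a CMDP, but there the repair is cheap: draw one of $m+1$ deterministic policies at the start. An $(s,a)$-rectangular RMDP needs no repair at all, since its adversary sees each action before responding. This suggests a question: *does a small amount of randomness also suffice for RCMDPs, and if not, what determines the amount?*

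We show that fresh randomness is needed at a positive rate, proportional to the KL radius of the uncertainty set. The contributions are as follows.

- **Derandomisation of arbitrary policies.** Every policy can be replaced by one with entropy $\mathcal O((\kappa H+m)\log(m+1)/\epsilon^2)$, raising each robust cost by at most $\epsilon$ (Theorem 1).
- **A matching lower bound.** There are two-action RCMDPs in which every $\epsilon$-optimal policy has entropy $\Omega(\kappa H\log(m+1)/\epsilon^2)$, for all $\kappa$ up to order $\epsilon^2/\log(m+1)$ (Theorem 2). The policy may have unlimited memory and may reuse the noise of the environment.
- **The entropy rate.** Together, these bounds give the order of the worst-case entropy in all four parameters (Corollary 1).

## 2 Related work

### 2.1 Robust constrained objectives

Several properties of CMDPs fail in RCMDPs. Strong duality can fail (Ma et al., 2025), feasibility is NP-hard (Kitamura et al., 2026), and Markov policies can be sub-optimal (Ganguly and Ghosh, 2025). Zhang et al. (2024) recover duality by working with lotteries over policies. These works do not quantify the randomness that a solution needs.

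### 2.2 Randomness requirements

Finite lotteries suffice in CMDPs (Feinberg and Rothblum, 2012) and in multi-objective MDPs with very general payoffs (Main and Randour, 2025). In multi-objective turn-based stochastic games, randomisation and infinite memory can be necessary (Chen et al., 2013).

Linear entropy bounds are known for repeated games with simultaneous moves (Neyman and Okada, 2000; Budinich and Fortnow, 2011; Hubáček et al., 2016). There the opponent profits from guessing the current action. That mechanism is absent under $(s,a)$-rectangularity, where the current action is public. We know of no earlier horizon-dependent lower bound in this setting, and of no upper bound that decreases with the radius.

**Table 1:** Worst-case entropy needed for near-optimality.

| Setting | Bits | Source |
|---|---|---|
| $(s,a)$-rectangular RMDP | $0$ | Iyengar (2005) |
| CMDP | at most $\log_2(m+1)$ | Feinberg and Rothblum (2012) |
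| Repeated matching pennies | $\Theta(H)$ | Neyman and Okada (2000) |
| $(s,a)$-rectangular RCMDP, two actions | $\Theta(H\min\{1,\kappa\log(m+1)/\epsilon^2\})$ | This paper |

### 2.3 Vector balancing and informed trading

The upper bound takes from online vector balancing the idea of a walk with a prescribed stationary law (Liu et al., 2022; see also Alweiss et al., 2021). Such walks assume an oblivious adversary (Altschuler and Tikhomirov, 2026, Remark 2.8). Ours has to work against an adaptive adversary that knows its random seed. We also use pairwise rounding (Srinivasan, 2001), martingale couplings that leave common mass in place (Strassen, 1965; Hobson and Klimmek, 2015), and the reweighting identity of Jarzynski (1997).

The lower bound treats the cost under attack as private information of the adversary, following Aumann and Maschler (1995). The posterior mean of this information serves as a price, as in De Meyer and Moussa Saley (2003).

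## 3 Preliminaries

An RCMDP is a tuple $(\mathcal S,\mathcal A,\rho,c_0,c_{1:m},\mathcal P,\gamma)$. It has finite state and action spaces, an initial law $\rho$, a cost $c_0$, constraint-costs $c_1,\dots,c_m$ with $m\ge1$, an uncertainty set $\mathcal P=\prod_{s,a}\mathcal P_{s,a}$, and a discount factor $\gamma\in(0,1)$. A state may offer only some of the actions. We write $H=1/(1-\gamma)$. Logarithms and KL divergences are natural, while Shannon entropy $\mathsf h$ is in bits.

A policy $\pi$ maps each history $h_t=(s_0,a_0,\dots,s_t)$ to a law over actions. An adversary $p$ maps each pair $(h_t,a_t)$ to an element of $\mathcal P_{s_t,a_t}$. Fixed kernels are a special case, and both theorems also hold when only fixed kernels are allowed. The normalised values are
$$V^j_{\pi,p}=(1-\gamma)\,\mathbb E_{\pi,p}\sum_{t\ge0}\gamma^tc_j(s_t,a_t),\qquad V^j_\pi=\sup_pV^j_{\pi,p}.$$

We consider feasible problems, and let $V^*$ be the infimum of $V^0_\pi$ subject to $V^j_\pi\le0$ for $j\in[m]$. A policy is **$\epsilon$-optimal** if $V^0_\pi\le V^*+\epsilon$ and $V^j_\pi\le\epsilon$ for $j\in[m]$.

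**Definition 1 (Entropy of a policy).**
$$\mathrm{Ent}(\pi)=\sup_p\ \mathbb E_{\pi,p}\sum_{t\ge0}\gamma^t\,\mathsf h\big(\pi(\cdot\mid h_t)\big).$$

This quantity is a lower bound on the randomness used by any implementation of the policy.

**Lemma 1 (Entropy and coin tosses).** *Suppose a controller privately draws one of $K$ indices at the start, tosses $N_t<\infty$ private coins of adaptively chosen biases at time $t$, and is otherwise deterministic. Then some policy $\pi$ has the same law of histories against every adversary, and*
$$\mathrm{Ent}(\pi)\le\log_2K+\sup_p\mathbb E\sum_t\gamma^tN_t.$$

*Proof.* Let $w(h,a)$ be the probability that the controller, when fed the states of $h$, outputs the actions of $(h,a)$. Then $\pi(a\mid h)\propto w(h,a)$ gives the same laws.

Let $\iota$ be the index and $B_t$ the string of tosses at time $t$. Expand both sides of $\mathsf h(h_n,a_n)\le\mathsf h(\iota,B_{0:n},h_n,a_n)$ by the chain rule. The terms for the states cancel, since $s_{t+1}$ is independent of $(\iota,B_{0:t})$ given $(h_t,a_t)$. Given the past, the possible values of $B_t$ are prefix-free, so its conditional entropy is at most $\mathbb EN_t$. Hence
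$$\mathbb E\sum_{t\le n}\mathsf h(\pi(\cdot\mid h_t))\le\log_2K+\mathbb E\sum_{t\le n}N_t.$$
Average over $n$ with weights $(1-\gamma)\gamma^n$. ∎

## 4 The Multiplier Walk for RCMDPs

We now construct a controller that imitates a given policy. It has two sources of randomness: a *seed*, which the adversary may know in advance, and occasional *private coins*. Since the guarantees survive disclosure of the seed, the seed can afterwards be replaced by a lottery over $m+3$ fixed values.

### 4.1 General assumptions

**Assumption 1 (Bounded costs).** All $c_j$ take values in $[-1,1]$.

**Assumption 2 (Convex rectangular uncertainty).** Each $\mathcal P_{s,a}$ is non-empty, compact and convex.

**Assumption 3 (KL radius).** There is a kernel $\bar p$ with $D_{\rm KL}(q\,\|\,\bar p(\cdot\mid s,a))\le\kappa$ for all $(s,a)$ and all $q\in\mathcal P_{s,a}$.

The kernel $\bar p$ need not belong to $\mathcal P$, so Assumption 3 also covers $\ell_1$ sets. If $\|q-q_0\|_1\le2\psi<2$, write $q=(1-\psi)q_1+\psi q_2$ with $(1-\psi)q_1\le q_0$. Joint convexity bounds the divergence of $q$ from $(1-\psi)q_0+\psi\,\mathrm{Unif}(\mathcal S)$ by $\psi(1+\log|\mathcal S|)$.

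### 4.2 Lazy martingale jumps

We use the following theorem of Strassen (1965). Let $\nu_1,\nu_2$ be finite measures on $\mathbb R^D$ with equal mass and finite first moments, such that $\int\varphi\,d\nu_1\le\int\varphi\,d\nu_2$ for every convex Lipschitz $\varphi$. Then some Borel probability kernel carries $\nu_1$ to $\nu_2$ and has barycentre $z$ at $\nu_1$-almost every $z$.

**Lemma 2 (Lazy martingale jump).** *Let $f=e^{-U}$ be a probability density on $\mathbb R^D$ with $U$ finite and convex. For $v\in\mathbb R^D$, put $f_v(y)=\frac12(f(y+v)+f(y-v))$. There is a Borel family of mean-zero laws $\Gamma_v(z)$ on the line $\mathbb Rv$ such that, for $J\sim\Gamma_v(z)$:*

**a)** *if $z\sim f$, then $z+J\sim f_v$;*

**b)** *for every $z$, $\ \mathbb P(J\ne0)\le\frac12\big(U(z+v)+U(z-v)\big)-U(z)$.*

*Proof.* Since $f$ is log-concave, it has finite second moments. Jensen's inequality gives $\int\varphi f\le\int\varphi f_v$ for convex $\varphi$. Subtracting $\min(f,f_v)$ shows that Strassen's theorem applies to $(f-f_v)_+$ and $(f_v-f)_+$. From $z$, move by the resulting kernel with probability $(1-f_v(z)/f(z))_+$, and otherwise stay. This gives a).

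For $w\perp v$, the martingale property gives
$$\mathbb E\langle w,J\rangle^2=\int\langle w,y\rangle^2(f_v-f)(y)\,dy=0.$$
So $J\in\mathbb Rv$ almost surely. Set $J=0$ on the null set of $z$ where this property or the zero mean fails.

Finally, let $\Delta\ge0$ be the right side of b). The AM–GM inequality gives $f_v(z)/f(z)\ge e^{-\Delta}\ge1-\Delta$. ∎

A jump can be sampled with a single private coin. Identify the line with $\mathbb R$, and write $\Gamma$ for the law and $c=\int x_+\,d\Gamma$. With probability $\Gamma(\{0\})$, set $J=0$. Otherwise draw a pair $x<0<y$ from the measure $c^{-1}(y-x)\Gamma(dx)\Gamma(dy)$, whose mass is $1-\Gamma(\{0\})$. Then toss a coin that selects $y$ with probability $-x/(y-x)$, and $x$ otherwise. The result has law $\Gamma$, and **it has mean zero even given the pair**. Only this last toss has to be private.

### 4.3 The controller

Fix a policy $\pi$ and $\epsilon\in(0,1]$. Let $V^j(h)\in[-1,1]$ be the worst-case value of $\pi$ continued from history $h$, whose last state is $s$. Robust dynamic programming with histories as states (Iyengar, 2005) gives $V^j_\pi=\mathbb E_{s_0\sim\rho}V^j(s_0)$ and $V^j(h)=\sum_a\pi(a\mid h)Q^j(h,a)$, where
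$$Q^j(h,a)=(1-\gamma)c_j(s,a)+\gamma\max_{q\in\mathcal P_{s,a}}\sum_{s'}q(s')V^j(h,a,s').\tag{1}$$

Set
$$D=2m+2,\qquad L=\log D,\qquad I=\kappa H,\qquad\eta=\frac{36L}{\epsilon},\qquad\alpha=\frac{I+D}{DL}.$$
Let $f(z)\propto\exp\sum_{i=0}^{D-1}(\alpha z_i-e^{z_i})$. Under $f$, the multipliers $e^{z_i}$ are independent $\mathrm{Gamma}(\alpha,1)$ variables.

> **Algorithm 1: Multiplier Walk**
>
> The seed consists of an initial $z\sim f$ and a sequence of independent uniform variables. At each history $h$, set $\mu\leftarrow\pi(\cdot\mid h)$ and repeat steps 1–4 while $\mu$ is not a point mass. Then play the action that carries $\mu$.
>
> 1. **Direction.** Let $a,b$ be the first two actions in the support of $\mu$, and let $\theta=\min\{\mu_a,\mu_b,1/(2\eta)\}$. For $j=0,\dots,m$, put
> $$Y^j=\sum_{a'}\mu_{a'}Q^j(h,a'),\qquad u_j=\theta\big(Q^j(h,a)-Q^j(h,b)\big),\qquad u_{m+1+j}=\frac{2-Y^j}{3}\,u_j.$$
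> Let $v=\eta u\in[-1,1]^D$.
> 2. **Decay.** Set $z_i\leftarrow z_i-Lu_i^2$ for all $i$, and write $\lambda_i=e^{z_i}$ for the resulting multipliers.
> 3. **Jump.** Set $z\leftarrow z+J$ with $J\sim\Gamma_v(z)$. The seed decides whether $J\ne0$ and picks the pair. A private coin picks the point.
> 4. **Sign.** Using the seed, draw $\xi\in\{\pm1\}$ with probability proportional to $f(z+\xi v)$. Set $z\leftarrow z+\xi v$ and $\mu\leftarrow\mu+\xi\theta(e_a-e_b)$.

Step 4 resembles a primal-dual mirror step performed inside the episode: a softmax choice of sign, followed by a multiplicative update of the multipliers. The first $m+1$ coordinates control the costs, and the others control their variances.

### 4.4 Analysis of the Multiplier Walk

For the analysis, stop the process independently with probability $1-\gamma$ after each action. The expected value of $c_j$ at the last state-action pair is then the normalised value. Likewise, the expected number of tosses is $\mathbb E\sum_t\gamma^tN_t$.

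A *move* is either one pass through steps 1–4, or the playing of an action followed by stopping or a transition. Nothing changes after stopping. Let $z_n$ be the value of $z$ after $n$ moves, and let the *record* $r_n$ list the states, signs and stopping outcomes so far. The record determines the kind of the next move and its vector $u$. We compare three laws.

- Under $\mathbb Q$, the controller faces an adversary that may depend measurably on the whole seed.
- Under $\mathbb P$, it faces $\bar p$.
- Under $\mathbb P_0$, the record is generated by $\bar p$ and fair independent signs, and $z^\circ\sim f$ is independent of it.

Below, $\sum^{(n)}$ denotes a sum over the passes among the first $n$ moves.

**Lemma 3 (Change of measure).** *For every $n$ and every measurable $G\ge1$,*
$$\mathbb E_{\mathbb Q}\Big[L\,{\textstyle\sum^{(n)}}\sum_i(\lambda_i-\alpha)u_i^2+\log G(r_n,z_n)\Big]\le I+\log\mathbb E_0\,G(r_n,z^\circ).\tag{2}$$
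*Moreover, the number $T_n$ of private tosses in the first $n$ moves satisfies*
$$\mathbb E_{\mathbb Q}T_n\le I+\eta^2\,\mathbb E_{\mathbb Q}{\textstyle\sum^{(n)}}\sum_i\lambda_iu_i^2.\tag{3}$$

*Proof.* After a reweighting that undoes the decay, $z_n$ has law $f$ and is independent of the record under $\mathbb P$. Passing to $\mathbb Q$ costs at most $I$. The full proof is in Appendix A.1. ∎

**Lemma 4 (Performance with a disclosed seed).** *Under $\mathbb Q$, every inner loop terminates almost surely. For each $j$, the normalised value of $c_j$ is at most $V^j_\pi+\epsilon$. The expected number of private tosses is at most $I+19440\,L(I+D)/\epsilon^2$.*

*Proof.* The jumps have mean zero, so the drift of $Y^j$ is controlled by that of $z_j$, which (2) bounds. The full proof is in Appendix A.2. ∎

**Theorem 1 (Derandomisation).** *Under Assumptions 1–3, for every policy $\pi$ and every $\epsilon\in(0,1]$, there is a policy $\pi'$ with $V^j_{\pi'}\le V^j_\pi+\epsilon$ for $j=0,\dots,m$ and*
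$$\mathrm{Ent}(\pi')\le2\cdot10^4\ \frac{(\kappa H+2m+2)\log(2m+2)}{\epsilon^2}.$$

*Proof.* By convexity, each $\mathcal P_{s,a}$ has an element whose support contains all the others. Apply Lemma 4 to the resulting kernel. Any history reachable under some adversary is reachable under this kernel. So for almost every seed $\omega$, all loops terminate almost surely against every adversary.

For such a seed, let $X(\omega)$ list the $m+1$ worst-case values and the worst-case expected number of tosses. Each coordinate has its own supremum over adversaries. The quantities being maximised are measurable in $\omega$. They are lower semicontinuous in $p$ for the product topology, which is separable. Each supremum can therefore be taken over a fixed countable dense family.

A maximiser over the first $l$ members of that family is a measurable seed-dependent adversary. Lemma 4 and monotone convergence give, coordinatewise,
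$$\mathbb E X\le\big(V^0_\pi+\epsilon,\ \dots,\ V^m_\pi+\epsilon,\ I+19440\,L(I+D)/\epsilon^2\big).$$

The mean of an integrable random vector lies in the convex hull of its values. By Carathéodory's theorem, $\mathbb EX$ is a convex combination of at most $m+3$ vectors $X(\omega)$. Draw one of these seeds with the corresponding weights and run Algorithm 1. Against any adversary, the values and the toss count are at most $\mathbb EX$. Lemma 1 and $\log_2(m+3)\le D$ finish the proof. ∎

## 5 A matching lower bound

### 5.1 A trading phase

The building block is an inventory problem in which the agent must repeatedly buy or sell. Fix integers $n,\ell\ge1$ and $\beta\in[1/n,1/8]$, and put
$$\delta=\frac1{\sqrt n},\qquad\zeta=\frac1{10\sqrt{n\beta}},\qquad\chi=\frac\beta\ell.$$

A *phase* starts with price $x=0$, position $F=0$ and account $C=0$. It has $n$ rounds, each consisting of $\ell$ market steps followed by one trade.

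- In a **market step** there is one action. Under $\bar p$, the price moves by $+\zeta$ or $-\zeta$ with probability $\chi/2$ each, and otherwise stays.
- In a **trade** the agent chooses $a\in\{\pm1\}$. Then $F\leftarrow F+\delta a$ and $C\leftarrow C+\delta ax$.

The phase *closes* as soon as $|x|\ge1/4$, $|F|\ge1$ or $|C|\ge1$, and its remaining steps are idle. Its two outcomes are $y^\pm=(C\pm F)/3\in[-1,1]$, evaluated at the end. Let $\mathcal E$ be the sum of $\mathsf h(\pi(\cdot\mid h))$ over its trades.

Fair trades make $C$ and $F$ martingales, however the price is driven. A predictable trade can instead be met by an unfavourable price. The agent cannot defend itself by trading against the price, because the adversary correlates the price noise with the outcome under attack.

**Lemma 5 (Cost of predictability).** *Let $g=\sqrt\beta/720$. For every policy and every history at the start of the phase, there are adversaries $p^+,p^-$ within KL radius $8\chi$ of $\bar p$ such that*
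$$\frac12\sum_{\sigma=\pm}\mathbb E_{p^\sigma}\Big[y^\sigma+\frac{8g}{n}\,\mathcal E\Big]\ge g.$$

*Proof.* The price is steered in expectation towards a small multiple of the agent's predicted position. A tilt that depends on $\sigma$ cancels the effect of the noise. The full proof is in Appendix B.1. ∎

### 5.2 Several constraints

Let $k=\lfloor\log_2(m+1)\rfloor$ and run $k$ phases in succession, with outcomes $y_i^\pm$. For each $\sigma\in\{\pm\}^k$, define
$$Z^\sigma_0=0,\qquad Z^\sigma_i=Z^\sigma_{i-1}+\frac{\mathbf 1\{|Z^\sigma_{i-1}|\le1/2\}}{2\sqrt k}\,y_i^{\sigma_i}.$$
Then $|Z^\sigma_i|\le1$. All costs vanish during the phases, after which the process enters an absorbing state. There, the costs $c_0,\dots,c_{2^k-1}$ are the numbers $Z^\sigma_k$, and any remaining costs are zero. Each $\mathcal P_{s,a}$ is the KL ball of radius $\kappa$ around $\bar p(\cdot\mid s,a)$, so deterministic transitions stay deterministic.

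Let the state record the history up to absorption. Every policy is then stationary and every adversary is a fixed kernel, as in Bossens and Nitanda (2025). If history-dependent adversaries are allowed, then for $m=1$ the time and $(x,F,C)$ suffice, which gives polynomially many states in $H$.

**Theorem 2 (Entropy lower bound).** *Let $0<\epsilon\le10^{-5}$, $\kappa\le\epsilon^2/\log_2(m+1)$ and $\kappa H\ge36\log_2(m+1)$. There is a feasible two-action RCMDP satisfying Assumptions 1–3 in which every $\epsilon$-optimal policy has*
$$\mathrm{Ent}(\pi)\ge10^{-13}\ \frac{\kappa H\log_2(m+1)}{\epsilon^2}.$$

*Proof.* For uniformly random $\sigma$, the gains of Lemma 5 add up to order $g\sqrt k$. Choosing $g\sqrt k=32\epsilon$ forces a constant number of bits per round. The full proof is in Appendix B.2. ∎

### 5.3 The entropy rate

Let $R(H,\kappa,m,\epsilon)$ be the supremum, over feasible two-action RCMDPs satisfying Assumptions 1–3, of the infimum of $\mathrm{Ent}(\pi)$ over $\epsilon$-optimal policies.

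**Corollary 1 (Entropy cost of RCMDPs).** *Let $\kappa>0$, $0<\epsilon\le10^{-5}$ and $\kappa'=\min\{\kappa,\epsilon^2/\log_2(m+1)\}$. For all $H\ge36m/\kappa'$,*
$$R(H,\kappa,m,\epsilon)=\Theta\Big(H\min\Big\{1,\ \frac{\kappa\log(m+1)}{\epsilon^2}\Big\}\Big),$$
*with universal constants. In the worst case, an $\epsilon$-optimal lottery over deterministic history-dependent policies needs $2^{\Omega(R)}$ of them, even when the draw is hidden from the adversary.*

*Proof.* The lower bound is Theorem 2 with radius $\kappa'$, since $\log_2(m+1)\le m$. For the upper bound, every two-action policy has entropy at most $H$. Also, Theorem 1 with accuracy $\epsilon/2$ applies to a feasible policy within $\epsilon/2$ of $V^*$, and $2m+2\le\kappa H$. The last claim is Lemma 1 with $N_t=0$. ∎

## 6 Conclusion

Constraints and rectangular uncertainty each need a bounded amount of randomness, but together they need it at a positive rate. That rate has order $\kappa\log(m+1)/\epsilon^2$ until it reaches a constant number of bits per step. Within this range, the bounds match for any number of actions.

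The constants have not been optimised. Theorem 1 is an existence result and does not bound the computation needed to find the controller. We have not determined the best additive term when $\kappa H\ll m$, or the rate for many actions when $\kappa\log(m+1)\gg\epsilon^2$.

## A Supporting proofs for the Multiplier Walk

### A.1 Change of measure (Lemma 3)

Let $W_n$ be the product of $f(z^{\rm after})/f(z^{\rm before})$ over the decay steps in the first $n$ moves. We claim that, for every measurable $G\ge0$,
$$\mathbb E_{\mathbb P}[W_nG(r_n,z_n)]=\mathbb E_0\,G(r_n,z^\circ).\tag{4}$$

This holds for $n=0$. Under $\mathbb P$, unused seed variables are independent of the past, so we can proceed by induction over moves. Playing an action does not involve $z$, and it extends the record in the same way under both laws. For a pass, fix the record, which fixes $u$, and suppose $z$ has density $f$ under the weighted law.

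- The decay subtracts a fixed vector $d$. Since $\int\varphi(z-d)\frac{f(z-d)}{f(z)}f(z)\,dz=\int\varphi f$, the reweighted density is again $f$.
- By Lemma 2a), the point $y$ reached by the jump has density $f_v$.
- The pair $(\xi,z')$, with $z'=y+\xi v$, then has density $f_v(y)\cdot\frac{f(z')}{2f_v(y)}=\frac12f(z')$.

Thus the sign is fair and $z'\sim f$ is independent of it, which proves (4).

The logarithm of one factor of $W_n$ is $\sum_i[\lambda_i(e^{Lu_i^2}-1)-\alpha Lu_i^2]$. Therefore
$$\log W_n\ge L\,{\textstyle\sum^{(n)}}\sum_i(\lambda_i-\alpha)u_i^2\ge-\alpha LDn.\tag{5}$$

Now compare the laws of the seed, the tosses and $r_n$ under $\mathbb Q$ and $\mathbb P$. The seed has the same law under both. Given the seed, the laws differ only in the transitions. Each transition contributes at most $\kappa$ to the divergence, and their expected number is at most $H$. By the chain rule, the divergence is at most $I$. The Donsker–Varadhan inequality then gives
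$$\mathbb E_{\mathbb Q}X\le I+\log\mathbb E_{\mathbb P}e^X\tag{6}$$
for every function $X$ of these variables that is bounded below. Taking $X=\log W_n+\log G$ and using (4) and (5) proves (2).

For (3), let $q$ be the probability that $\Gamma_v(z)$ assigns to a non-zero jump in a given pass. Lemma 2b) gives $q\le\sum_i\lambda_i(\cosh v_i-1)$. Since $1+(e-1)q\le e^{(e-1)q}$, the variable $X=T_n-(e-1)\sum^{(n)}q$ has $\mathbb E_{\mathbb P}e^X\le1$. Apply (6), together with $(e-1)(\cosh x-1)\le x^2$ for $|x|\le1$. ∎

### A.2 Performance with a disclosed seed (Lemma 4)

All expectations are under $\mathbb Q$. Fix $n$ and put
$$\Sigma_i=\mathbb E{\textstyle\sum^{(n)}}u_i^2,\qquad\Sigma=\max_i\Sigma_i<\infty,\qquad A_i=\mathbb E{\textstyle\sum^{(n)}}\xi u_i.$$
Since $|u_{m+1+j}|\le|u_j|$, the maximum is attained at some $j\le m$.

**Size of the multipliers.** Take $G=\exp(\frac12\sum_ie^{z_i})$ in (2). Its mean under $f$ is $2^{\alpha D}$. Since $\alpha DL=I+D$ and $L\ge1$,
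$$L\,\mathbb E{\textstyle\sum^{(n)}}\sum_i\lambda_iu_i^2+\frac12\sum_i\mathbb Ee^{z_{n,i}}\le I+\alpha D+\alpha DL\Sigma\le(I+D)(2+\Sigma).\tag{7}$$

**Drift of the signs.** Taking $G=\exp(\frac\alpha2\|z\|_1)$ in (2) shows that every $z_n$ is integrable, and hence so are the jumps. Each jump has mean zero given the whole seed and the past, because its coin is fresh. Summing the increments of $z_i$ gives
$$\eta A_i=\mathbb Ez_{n,i}-\mathbb Ez_{0,i}+L\Sigma_i.$$

By (7) and Jensen's inequality, $\mathbb Ez_{n,i}\le\log(2(I+D)(2+\Sigma))$. The mean of $z_{0,i}$ is the digamma function at $\alpha$, which is at least $\log\alpha-1/\alpha\ge\log\alpha-L$. Since $D\ge4$, we have $4DL\le D^3$, and so
$$\eta A_i\le\log(4DL)+\frac\Sigma2+L+L\Sigma\le2L(2+\Sigma).$$
Therefore
$$A_i\le\frac{\epsilon\,(2+\Sigma)}{18}\qquad\text{for all }i.\tag{8}$$

**Variance.** Let $Y^j_n\in[-1,1]$ be the current value of $\sum_a\mu_aQ^j(h,a)$ after $n$ moves. Once the process has stopped, let it be $c_j$ at the last state-action pair. A pass changes $Y^j$ by $\xi u_j$. By (1), playing an action does not increase $Y^j$ in conditional expectation, even given the seed.

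The function $\phi(y)=-(2-y)^2/6$ is concave and increasing on $[-1,1]$, and its range there has length $4/3$. So playing an action does not increase $\phi(Y^j)$ in conditional expectation either. A pass changes $\phi(Y^j)$ by exactly $\xi u_{m+1+j}-u_j^2/6$. Hence
$$\frac{\Sigma_j}6\le\frac43+A_{m+1+j}\le\frac43+\frac{2+\Sigma}{18}.$$
Maximising over $j\le m$ gives $\Sigma\le13$, uniformly in $n$.

**Termination.** Let $E_n$ be the event that the process is still running after $n$ moves, and let $b_n=\mathbb P_0(E_n)>0$. From any $\mu$, a suitable run of at most $\lceil\eta\rceil$ signs removes an action from the support. With fair signs every loop therefore terminates, and $b_n\to0$.

Taking $G=1+\mathbf 1_{E_n}/b_n$ in (2) gives
$$\mathbb Q(E_n)\log(1/b_n)\le I+\log2+13(I+D).$$
So $\mathbb Q(E_n)\to0$. Stopping is independent and allows time $t$ to be reached with probability $\gamma^t>0$. Hence every loop also terminates almost surely in the unstopped process.

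**Values and tosses.** By (8), $\mathbb EY^j_n\le V^j_\pi+A_j\le V^j_\pi+\epsilon$. By bounded convergence, the left side tends to the normalised value of $c_j$. Finally, (3) and (7) give
$$\mathbb ET_n\le I+\frac{15\,\eta^2(I+D)}{L}=I+\frac{19440\,L(I+D)}{\epsilon^2}.$$
Let $n\to\infty$. ∎

## B Supporting proofs for the lower bound

### B.1 Cost of predictability (Lemma 5)

Put $\nu=24g=\sqrt\beta/30$. Then $2\nu\le1/40$, $\zeta\le1/10$, $\delta\le8^{-1/2}$ and $\beta\zeta=3\nu\delta$. Let $\tau$ be the number of trades executed. Write $a_t$ for the $t$-th trade and $F_t,C_t$ for the values just after it.

**A base adversary.** Suppose round $t$ starts with the phase open. Let $b_t\in[-1,1]$ be the mean of the trade that the policy would make if the price did not move during this round. Put
$$\vartheta_t=\nu(F_{t-1}+\delta b_t),\qquad\vartheta_0=0,\qquad w_t=\frac{\vartheta_t-\vartheta_{t-1}}{\beta\zeta}.$$
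Then $|\vartheta_t|\le2\nu$. Also $|\vartheta_t-\vartheta_{t-1}|\le3\nu\delta$, so $|w_t|\le1$.

In each market step of the round, while the phase is open, move the price by $\pm\zeta$ with probability $\chi(1\pm w_t)/2$. Call the resulting law $\mathbb P$.

Let $M$ be the price minus its accumulated conditional drift. It is a martingale that changes only in market steps. During round $t$, the accumulated drift moves linearly from $\vartheta_{t-1}$ to $\vartheta_t$. Hence $|x-M|\le2\nu$ and $|M|\le\frac14+\zeta+2\nu\le\frac12$ throughout. The price at trade $t$ is $\vartheta_t+M_t$, where $M_t$ is the value of $M$ at that trade.

**Two tilted adversaries.** For $\sigma=\pm1$, let $p^\sigma$ multiply each market probability by
$$\frac{1-\sigma M^{\rm after}}{1-\sigma M^{\rm before}}\in\Big[\frac13,3\Big].$$
The results are probabilities because $M$ is a martingale. Under $p^\sigma$, each price move has at most six times its nominal probability, and the two together have probability at most $3\chi$. The divergence from $\bar p$ is therefore at most $3\chi\log6-\log(1-\chi)\le8\chi$.

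The law induced by $p^\sigma$ has density $1-\sigma M_{\rm end}$ with respect to $\mathbb P$. So the two laws average to $\mathbb P$, and
$$\frac12\sum_\sigma\mathbb E_{p^\sigma}[3y^\sigma]=\mathbb E[C_\tau-M_{\rm end}F_\tau]=\mathbb E\sum_{t\le\tau}\delta a_t\vartheta_t.\tag{9}$$
The last equality uses $\mathbb E[\mathbf 1_{\{t\le\tau\}}a_t(M_{\rm end}-M_t)]=0$. Expanding $F_t^2$ gives, for every $t\le\tau$,
$$\sum_{l\le t}\delta a_l\vartheta_l=\nu\Big(\frac{F_t^2}2+\delta^2\sum_{l\le t}\big(a_lb_l-\tfrac12\big)\Big).\tag{10}$$

**Each round costs entropy or value.** Let $e_t$ be the entropy of the policy at trade $t$, and condition on the start of an open round. With probability at least $1-\beta$ the price does not move. In that case $a_tb_t$ has mean $b_t^2$, and $e_t\ge1-b_t^2$ by the binary entropy bound $\mathsf h(q,1-q)\ge4q(1-q)$. In every other case, $\mathbf 1_{\{t\le\tau\}}(a_tb_t+e_t-\frac12)\ge-\frac32$.

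The conditional mean of this last variable is thus at least $\frac12-2\beta\ge\frac14$. At least $\tau$ rounds start open, so (9) and (10) give
$$\frac12\sum_\sigma\mathbb E_{p^\sigma}\big[3y^\sigma+\nu\delta^2\mathcal E\big]\ge\nu\,\mathbb E\Big[\frac{F_\tau^2}2+\frac{\tau}{4n}\Big].\tag{11}$$

**Early closing.** Let $M'$ be the martingale whose increment in each market step is the current position times the increment of $M$. While the phase is open, $|F|<1$. So both $M$ and $M'$ have final second moment at most $n\beta\zeta^2=1/100$. By the maximal inequality for martingales, both stay in $(-1/5,1/5)$ with probability at least $1/2$.

On that event, $|x|<\frac15+2\nu<\frac14$ throughout. Summation by parts gives
$$C_t=\sum_{l\le t}\delta a_l\vartheta_l+F_tM_t-M'_t.$$
Since $F_t^2\le(1+\delta)^2\le2$, equation (10) bounds the first term in absolute value by $2\nu$. Hence $|C_t|\le2\nu+\frac25+\frac15<1$.

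On this event, therefore, either $|F_\tau|\ge1$ or $\tau=n$. The right side of (11) is thus at least $\nu/8$. Divide by $3$. ∎

### B.2 Entropy lower bound (Theorem 2)

**Parameters.** Choose
$$\beta=\frac{(23040\,\epsilon)^2}{k},\qquad\ell=\Big\lceil\frac{8\beta}\kappa\Big\rceil,\qquad n=\Big\lfloor\frac H{2k(\ell+1)}\Big\rfloor.$$
Then $\beta\le1/8$, $8\chi\le\kappa$ and $g\sqrt k=32\epsilon\le1$. Since $\beta/\kappa\ge2$, we have $\ell+1\le9\beta/\kappa$. Together with $\kappa H\ge36k$, this gives
$$n\ge\frac{\kappa H}{36k\beta}\ge\frac1\beta.\tag{12}$$
So Lemma 5 applies. The phases last $T=kn(\ell+1)\le H/2$ steps, and $\gamma^T\ge1-T/H\ge1/2$.

Under fair trades, each $Z^\sigma$ is a martingale against every adversary, so all robust values are zero. The problem is therefore feasible with $V^*\le0$. Any $\epsilon$-optimal policy $\pi$ consequently satisfies $\mathbb E_{\pi,p}Z^\sigma_k\le2\epsilon$ for all $\sigma$ and $p$.

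**A random adversary.** Draw $\sigma$ uniformly from $\{\pm\}^k$. In phase $i$, use the adversary $p^{\sigma_i}$ that Lemma 5 provides for the history so far. Write $Z_i=Z_i^\sigma$ and $\mathbf 1_i=\mathbf 1\{|Z_{i-1}|\le1/2\}$, and let $K=\sum_i\mathbf 1_i$.

Given $\sigma_1,\dots,\sigma_{i-1}$ and the history before phase $i$, the sign $\sigma_i$ is uniform. Let $d_i$ and $\bar{\mathcal E}_i$ be the conditional means of $y_i^{\sigma_i}$ and of the entropy of phase $i$. Lemma 5 gives
$$d_i+\frac{8g}n\bar{\mathcal E}_i\ge g,\qquad\text{and hence}\qquad d_i+\frac{16g}n\bar{\mathcal E}_i\ge\max\{g,|d_i|\}.$$

Let $\bar{\mathcal E}=\mathbb E\sum_i\bar{\mathcal E}_i$, and define
$$\Psi=\mathbb EZ_k+\frac{8g}{n\sqrt k}\,\bar{\mathcal E}.$$
Since $\mathbb EZ_k=\frac1{2\sqrt k}\mathbb E\sum_i\mathbf 1_id_i$, we obtain
$$\Psi\ge\frac{g\,\mathbb EK}{2\sqrt k},\qquad\Psi\ge\frac1{2\sqrt k}\,\mathbb E\sum_i\mathbf 1_i|d_i|.\tag{13}$$

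**Accumulating the gains.** Expand $Z_k^2$ into increments, and use $|2Z_{i-1}|\le1$ whenever $\mathbf 1_i=1$. The second inequality in (13) gives
$$\mathbb EZ_k^2\le\Psi+\frac{\mathbb EK}{4k}.$$
On every path, either $K=k$ or $|Z_k|>1/2$. With the first inequality in (13), this yields
$$1\le4\,\mathbb EZ_k^2+\frac{\mathbb EK}k\le4\Psi+\frac{2\,\mathbb EK}k\le4\Psi\Big(1+\frac1{g\sqrt k}\Big).$$

So $\Psi\ge g\sqrt k/8=4\epsilon$. On the other hand, $\Psi\le2\epsilon+256\,\epsilon\,\bar{\mathcal E}/(nk)$. Therefore $\bar{\mathcal E}\ge nk/128$, and the adversary of some fixed $\sigma$ attains at least this average.

All trades occur before time $T$, so discounting loses at most a factor of two. By (12) and $k\ge\frac12\log_2(m+1)$,
$$\mathrm{Ent}(\pi)\ge\frac{nk}{256}\ge\frac{\kappa Hk}{9216\cdot23040^2\,\epsilon^2}\ge10^{-13}\ \frac{\kappa H\log_2(m+1)}{\epsilon^2}.\qquad∎$$
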